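# Sharp Limits of Threshold Policies for Lane-changing Control in Mixed Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

A Connected Autonomous Vehicle (CAV) changing lanes may merge ahead of a Human Driven Vehicle (HDV) or ahead of a cooperating CAV that leads the HDV. Li, Chavez Armijos and Cassandras proposed making this choice with a threshold on the initial distance between the CAVs. We determine exactly how good such rules can be in their longitudinal model with a constant safe distance, a convex driver risk, no terminal speed penalty, and no speed or control bounds. Both choices are charged for time and CAV energy, and the cheapest equilibrium with the driver is used. One threshold is optimal if the HDV is initially no faster than its leader, and is always within an explicit factor $\rho\in(1.585,1.588]$ of optimal. Conversely, for every $N$ we construct instances with an arbitrarily small closing speed in which every rule with $N$ thresholds loses a factor arbitrarily close to $\rho$. Under the original cost definition, which omits the time cost from one of the choices, this loss is unbounded. We also show that a terminal speed penalty leaves the cost of passing the cooperating CAV unimodal in the distance, but can destroy its monotonicity.

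## 1. Introduction

Cooperation allows Connected Autonomous Vehicles (CAVs) to create the space needed for a lane change and to optimize its duration and energy (Chen et al., 2019). In mixed traffic, the cost of a maneuver also depends on how the Human Driven Vehicles (HDVs) respond. Evaluating it may require solving a game, so decision rules that read off the best maneuver from one measured distance are attractive.

Several such rules are known. Sabouni and Cassandras (2022) identify the best merging position from the spacing of a uniform group of HDVs, using a prescribed disruption model. Song (2026) obtains a critical gap in a cut-in game with a binary conflict penalty. The closest work is that of Li et al. (2023, 2024). There, CAV $C$ starts beside an HDV $H$, which follows a cooperating CAV 1 at distance $d$. Either $C$ merges ahead of CAV 1, or it merges ahead of $H$ along an equilibrium computed by iterated best response (IBR).

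Li et al. (2024) prove that the first cost increases with $d$ when terminal speeds are not penalized, and support the penalized case by regression. They regard the second cost as essentially independent of $d$, infer that a threshold on $d$ is optimal, and suggest learning this threshold.

The second cost does depend on $d$, because CAV 1 restricts the motion of $H$. In this paper, we determine the consequences. To our knowledge, neither an optimality proof, an approximation guarantee, nor a counterexample was available for this threshold rule. Items 1–3 below concern the model of Section 2, which has a constant safe distance, a convex risk, no terminal speed penalty and no speed or control bounds.

1. When both policies are charged for time and CAV energy at the cheapest equilibrium, one threshold is optimal if $H$ is initially no faster than CAV 1. For all initial speeds, it is within a factor $\rho\in(1.585,1.588]$ of optimal (Theorem 1).

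2. No finite number of thresholds improves on $\rho$ in the worst case, even if the driver model is known and $H$ is only slightly faster than CAV 1 (Theorem 2).

3. With the cost definition of Li et al. (2024), no finite number of thresholds gives any bounded factor (Corollary 1).

4. With a terminal speed penalty, a speed-dependent safe distance and vehicle bounds, the cost of merging ahead of CAV 1 is unimodal in $d$. It need not be monotone, even for the weights used by Li et al. (Theorem 3).

Section 2 states the model. Sections 3 and 4 give the upper and lower bounds, Section 5 treats the terminal speed penalty, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Problem Formulation

### 2.1. Vehicle Dynamics

The interaction starts at $t=0$. For $i\in\{1,C,H\}$,
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_C(0)=x_H(0)=0,\quad x_1(0)=d.$$
We use a frame moving at the initial speed of CAV 1 and write
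$$w=v_H(0)-v_1(0),\qquad \nu=v_C(0)-v_H(0),\qquad c=w+\nu .$$
The following simplifications are those used for the two theorems of Li et al. (2024), taken together.

**Assumption 1.** The safe distance is a constant $L>0$, and $e:=d-L>0$. The terminal speed weight $\alpha_v$ is zero. Speeds and controls are unconstrained.

**Assumption 2.** The driver's risk function $s$ is nonnegative, nonincreasing, convex and continuously differentiable.

### 2.2. The Two Merging Policies

Let $\alpha_t,\alpha_u>0$. The cost of merging ahead of CAV 1 is
$$V(d)=\min_{t_f,u_1,u_C}\ \alpha_tt_f+\frac{\alpha_u}{2}\int_0^{t_f}(u_1^2+u_C^2)\,dt\quad\text{s.t.}\quad x_C(t_f)-x_1(t_f)=L.\tag{1}$$

To merge ahead of $H$, CAV $C$ first fixes the horizon $T$. It is the optimal duration of the *ideal* problem, which minimizes $\alpha_tT+\frac{\alpha_u}2\int_0^Tu_C^2\,dt$ subject to $x_C(T)\ge v_H(0)T+L$. On $[0,T]$, the driver solves
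$$\min_{u_H}\int_0^T\Big[\frac{\beta_u}{2}u_H^2+\beta_v(v_H-v_d)^2+\beta_s\,s(x_C-x_H)\Big]dt\quad\text{s.t.}\quad x_1(t)-x_H(t)\ge L\ \ \forall t,\tag{2}$$
where $\beta_u>0$ and $\beta_v,\beta_s\ge0$. CAV $C$ minimizes its energy subject to $x_C(T)\ge x_H(T)+L$. CAV 1 minimizes its energy subject to $x_1(T)\ge x_C(T)+L$.

An *equilibrium* solves these three problems simultaneously. The IBR process solves them repeatedly in this order, starting from the ideal trajectory of $C$ and constant speed for CAV 1.

The cost of an equilibrium is $\alpha_tT+\frac{\alpha_u}2\int_0^T(u_1^2+u_C^2)\,dt$. Let $W(d)$ be the infimum of this cost over equilibria, with $W(d)=\infty$ if there are none. Thus $V$ and $W$ count the same items. The accounting of Li et al. is treated in Corollary 1.

### 2.3. Normalization

Choose units so that $T=1$, $\alpha_t=1$ and $\alpha_u=2/3$. Divide (2) by $\beta_u$, absorb $\beta_s/\beta_u$ into $s$, and put $\kappa=2\beta_v/\beta_u$. Define
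$$z(t)=\tfrac12(3t^2-t^3),\qquad \psi(t)=t-z(t)=\tfrac12t(1-t)(2-t).$$

The least energy that shifts a CAV's position by $D$ in time $t$ is $D^2/t^3$. For $t=1$ it is attained by the displacement $Dz(\cdot)$. The CAV responses are therefore
$$x_C=ct+Az,\quad A=(x_H(1)+L-c)_+,\qquad x_1=d+Bz,\quad B=(A+c-e)_+,\tag{3}$$
and an equilibrium costs $1+A^2+B^2$.

The ideal cost $t+(L-\nu t)_+^2/t^3$ is minimized at the unique root of $t^2=(L/t-\nu)_+(3L/t-\nu)$. Hence $T=1$ means
$$\nu=2L-\sqrt{1+L^2},\qquad\text{equivalently}\qquad L=L(\nu):=\tfrac13\big(2\nu+\sqrt{\nu^2+3}\big),\quad \nu>-1.\tag{4}$$

As Li et al. observe, a maneuver ending with $x_C-x_1\ge L$ can be stopped when equality first holds. This gives
$$V(d)=\min_{t>0}\Big[t+\frac{(e+2L-ct)_+^2}{2t^3}\Big],\tag{5}$$
which is nondecreasing in $d$.

### 2.4. Threshold Rules

An *instance* specifies all data except $d$. A *rule* assigns one of the two policies to each $d>L$, and may depend on the whole instance. It is an *$N$-threshold rule* if its choice changes at most $N$ times as $d$ increases. Its *loss* is the supremum over $d$ of its cost divided by $\min\{V(d),W(d)\}$.

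The constant in our results is
$$\rho=\sup_{\nu>0}\frac{\Phi(\nu)}{1+\nu^2},\qquad \Phi(\nu)=\min_{t>0}\Big[t+\frac{(2L(\nu)-\nu t)_+^2}{2t^3}\Big].\tag{6}$$

## 3. Performance of a Single Threshold

An equilibrium has *contact* if $x_1(t)-x_H(t)=L$ for some $t$. Contact is the only way in which $d$ affects the driver.

**Lemma 1.** *If $e\ge w$, every equilibrium with contact costs at least $V(d)$.*

***Proof:*** See Appendix.

**Lemma 2.** *We have $\frac43\,2^{1/4}\le\rho\le1.588$. If $e<w$, every equilibrium costs at least $V(d)/\rho$.*

***Proof:*** See Appendix.

**Theorem 1.** *Under Assumptions 1–2, every instance has a threshold $\theta\in[L,\infty]$ such that a rule merging ahead of CAV 1 for $d<\theta$, and ahead of $H$ for $d>\theta$, has loss at most $\rho$. This rule is optimal at every $d\ge L+(v_H(0)-v_1(0))T$. In particular, it is optimal at every $d$ if $v_H(0)\le v_1(0)$.*

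***Proof:*** Let $W_0(d)$ be the infimum of the cost over equilibria without contact. In such an equilibrium, convexity implies that $x_H$ also solves (2) with the constraint removed.

Replace $d$ by $d'>d$, keep $x_C$ and $x_H$, and update CAV 1 by (3). The new coefficient satisfies $0\le B-B'\le d'-d$. Since $0\le z\le1$, the new trajectory of CAV 1 is nowhere behind the old one. We obtain an equilibrium without contact at $d'$, at no greater cost. Thus $W_0$ is nonincreasing.

Since $V$ is nondecreasing, the set $U=\{d:W_0(d)<V(d)\}$ is empty or a half-line. Merge ahead of $H$ exactly on $U$. On $U$ this is optimal, because $W\le W_0<V$.

Outside $U$, equilibria without contact cost at least $V(d)$. Those with contact cost at least $V(d)$ if $e\ge w$, by Lemma 1, and at least $V(d)/\rho$ otherwise, by Lemma 2. ∎

## 4. Lower Bound for Any Number of Thresholds

### 4.1. Reduction to a Problem for the Gap

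Let $\nu>0$ and $0<e<w$, so that $B=A+c-e>0$ for all $A\ge0$. In terms of the gap $g=x_C-x_H$, the constraint in (2) becomes
$$g\ge\ell_e:=c\psi-e(1-z),$$
which does not involve $A$. Put
$$\Omega_e=\{g\in H^2(0,1):g(0)=0,\ g'(0)=\nu,\ g\ge\ell_e\},\qquad I(g)=\int_0^1\Big[\tfrac12(g'')^2+s(g)\Big]dt.$$
We have $\int_0^1z''g''\,dt=3(g(1)-\nu)$. Up to a constant, the driver therefore minimizes
$$I(g)+(P-3A)\,g(1)+\frac\kappa2\int_0^1(c+Az'-g')^2dt,\qquad P=\kappa v_d,\tag{7}$$
over $\Omega_e$.

We first study (7) with $\kappa=0$, with $P$ as a free parameter, and with $s$ possibly piecewise affine. A perturbation then returns us to an admissible driver.

An equilibrium with $A>0$ has $g(1)=L$. Accordingly, let $g_e$ minimize $I$ over $\Omega_e$ subject to $g(1)=L$, and define
$$\Lambda(e)=g_e'''(1).$$

**Lemma 3.** *Let $s$ be nonnegative, convex, and affine near $L$. If $g$ minimizes (7) over $\Omega_e$ with $\kappa=0$, then $g(1)-L$ has the sign of $\Lambda(e)-P+3A$.*

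***Proof:*** See Appendix.

In this limit, the equilibrium is thus $A=(P-\Lambda(e))_+/3$. It remains to make $\Lambda$ oscillate with large amplitude while $w$ is small.

### 4.2. An Oscillating Driver Response

In our construction, $H$ first brakes to open a large gap and then closes it again. The risk function has one large kink just above $L$. This makes $\Lambda$ very sensitive to the final slope of $g$.

It also has small kinks at geometrically spaced levels just above the peak of the contact-free gap. As $e$ decreases, early contact with CAV 1 raises the peak through these levels. The small kinks alternately have a strong and a weak effect, and the final slope responds with opposite signs in the two cases.

**Lemma 4.** *Fix $\nu>0$, $L=L(\nu)$ and $n\ge1$. For each small $\varepsilon>0$, put $w=\varepsilon^{1/8}$. There exist a nonnegative, nonincreasing, convex, piecewise affine function $s$ that is affine near $L$, a number $P$, and points $0<e_1<\dots<e_{2n}<w$, such that as $\varepsilon\to0$,*
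$$\Lambda(e_j)-P\to+\infty\quad(j\text{ odd}),\qquad \Lambda(e_j)-P\to-\infty\quad(j\text{ even}).$$

***Proof:*** See Appendix.

**Theorem 2.** *For every $N$ and every $\rho'<\rho$, there is an instance satisfying Assumptions 1–2 in which every $N$-threshold rule has loss greater than $\rho'$. Its risk function is smooth, positive and strictly decreasing. Its speeds satisfy $v_1(0)<v_H(0)<v_C(0)$, with $(v_H(0)-v_1(0))T/L$ as small as desired.*

*The loss is forced on a finite set of distances at which the IBR process converges. The bound also holds if $W$ is replaced there by the cost of the IBR limit.*

***Proof:*** We may assume $\rho'>1$. Choose $\nu>0$ with $\Phi(\nu)>\rho'(1+\nu^2)$. Choose $n$ with $2n\ge N+2$, and $\bar A>0$ with $\bar A^2>2\rho\,\Phi(\nu)$. Apply Lemma 4 with $\varepsilon$ small enough that $|\Lambda(e_j)-P|>3\bar A$ for all $j$. Fix $A'>\bar A$ with $3A'>\max_j(P-\Lambda(e_j))$.

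*Step 1: An admissible driver.* By Lemma 3, the minimizer of (7) with $\kappa=0$ and $e=e_j$ satisfies
$$\begin{aligned}
&g(1)>L\ \text{ for }A\in[0,A'+L] &&(j\text{ odd}),\\
&g(1)<L\ \text{ for }A\in[0,\bar A],\qquad g(1)>L\ \text{ for }A\in[A',A'+L] &&(j\text{ even}).
\end{aligned}\tag{8}$$
Mollify $s$, add a small positive multiple of $\exp(-y)$, and take a small $\kappa>0$ with $v_d=P/\kappa$.

The minimizers remain in a bounded subset of $H^2$, on which the objective changes uniformly little. By strong convexity, they change uniformly little for $A\in[0,A'+L]$ and all $j$. Hence (8) persists. The driver now has the form (2), with a risk function as stated.

*Step 2: Equilibria and convergence.* By (3), equilibria correspond to fixed points of
$$\Psi(A)=(A+L-g(1))_+ ,$$
and every IBR round after the first applies $\Psi$. The first round has $x_H(1)\le e$, so it produces $A\le L$. Since $g(1)\ge\ell_e(1)=0$, we have $\Psi(A)\le A+L$. Together with (8), this shows that $\Psi$ maps $[0,A'+L]$ into itself.

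Write $\|f\|_\kappa^2=\int[(f'')^2+\kappa(f')^2]$. Let $h$ be the difference between the minimizers for $A+a$ and $A$, where $a>0$. Adding their variational inequalities gives $\|h\|_\kappa^2\le a\|z\|_\kappa\|h\|_\kappa$. For small $\kappa$, it follows that
$$|h(1)|\le \|h\|_\kappa/\sqrt3\le a\|z\|_\kappa/\sqrt3<2a,$$
because $\|z\|_0=\sqrt3$. Thus $\Psi$ is continuous and $\Psi(A)-\Psi(A+a)<a$, which excludes an orbit of period two.

Coppel (1955) proved that every orbit of a continuous self-map of a compact interval converges if the map has no orbit of period two. Hence the IBR process converges to an equilibrium.

*Step 3: Costs.* For odd $j$, (8) shows that $A=0$ is the only fixed point in $[0,A'+L]$. It is both the IBR limit and the cheapest equilibrium, with cost
$$1+(c-e_j)^2=1+\nu^2+o(1).$$
For even $j$, every equilibrium has $A>\bar A$ and costs more than $\bar A^2$. By (5), $V(L+e_j)=\Phi(\nu)+o(1)$ for all $j$.

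For small $\varepsilon$, the optimal policy therefore alternates along the $2n$ distances $L+e_j$, and each wrong choice loses a factor greater than $\rho'$. An $N$-threshold rule makes at least one wrong choice. ∎

Li et al. (2024) compare slightly different quantities. Their $J_{C,H}$ is the CAV energy plus the driver's cost at the IBR limit, with no time term. Their $J_{C,1}$ is $V$ plus the cost to the driver of following CAV 1.

**Corollary 1.** *Under Assumptions 1–2, for every $N$ and every finite $\rho'$, there is an instance in which every $N$-threshold rule costs more than $\rho'\min\{J_{C,1},J_{C,H}\}$ at some distance.*

***Proof:*** Use the preceding construction with $\nu$ small and $\bar A$ large. Multiplying $\beta_u,\beta_v,\beta_s$ by a common small factor changes no trajectory and makes the driver's costs negligible at the $2n$ distances. There $J_{C,1}$ is close to $\Phi(\nu)$, which tends to $\frac43\,2^{1/4}$ as $\nu\to0$. Meanwhile $J_{C,H}$ is alternately close to $\nu^2$ and greater than $\bar A^2$. ∎

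These examples do not rely on exceeding vehicle limits. Scaling all lengths down and adjusting the weights preserves every cost, while shrinking all accelerations and relative speeds, including $v_d$. The trajectories used can thus be placed strictly inside any limits with $u_{\min}<0<u_{\max}$ and $v_{\min}<v_1(0)<v_{\max}$.

They are nevertheless worst-case examples, with a specially designed risk function and a narrow range of distances. By Theorem 1, a narrow range is unavoidable for the costs $V,W$ when the closing speed is small.

## 5. Monotonicity under a Terminal Speed Penalty

We now drop Assumption 1 and use the road frame. Add $\frac{\alpha_v}2\sum_{i=1,C}(v_i(t_f)-v_{d,i})^2$ to the cost in (1), replace $L$ by $a_1v_1(t_f)+\delta$, and impose interval bounds on speeds and controls. This is the full cooperative problem of Li et al. (2024).

**Theorem 3.** *For this problem, every set $\{d:V(d)<\lambda\}$ is an interval. However, $V$ need not be monotone.*

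*Specifically, take the parameters of Li et al. in SI units: $(\alpha_t,\alpha_u,\alpha_v)=(0.55,0.2,0.25)$, $a_1=0.6$, $\delta=1.5$, $v_{d,i}=30$, $v_i\in[15,35]$ and $u_i\in[-7,3.3]$. If $v_C(0)=30$ and $v_1(0)=16$, then $V$ has a unique minimizer on $d>0$, at $d_0\approx22.7$.*

***Proof:*** Each maneuver $(t_f,u_1,u_C)$ that respects the bounds satisfies the terminal constraint for exactly one real $d$, and this $d$ depends continuously on the maneuver. It therefore suffices to show that the maneuvers costing less than $\lambda$ form a path-connected set.

Move each control linearly to its time average. This preserves the bounds and terminal speeds and does not increase the energy. A maneuver with constant controls is described by $t_f$ and the vector $q$ of the two speed changes. Its constraints are linear in $(t_f,q)$, and its cost
$$\alpha_tt_f+\frac{\alpha_u|q|^2}{2t_f}+\frac{\alpha_v}2\sum_{i=1,C}(v_i(0)+q_i-v_{d,i})^2$$
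is convex. This proves the first assertion.

In the example, remove the terminal constraint and minimize first over $t_f$. What remains is the strictly convex function
$$\sqrt{2\alpha_t\alpha_u}\,|q|+\frac{\alpha_v}{2}\big[(q_1-14)^2+q_C^2\big].$$
The unique optimal maneuver thus has $u_C=0$, $u_1=\sqrt{5.5}$ and $v_1(t_f)=30-0.8\sqrt{5.5}$, all within the bounds.

CAV $C$ gains about $41.04$ m, and the final safe distance is about $18.37$ m. Their difference is $d_0$. For any other $d>0$, the problem is infeasible or attains its minimum at a different maneuver, so $V(d)>V(d_0)$. ∎

An HDV traveling at $16$ m/s needs only $11.1$ m, so $d_0$ lies well inside the admissible range. The monotonicity suggested by the regression of Li et al. for $\alpha_v>0$ therefore fails in general. If $V$ is compared with a constant competing cost, two thresholds always suffice, and both can be needed.

## 6. Conclusions and Future Work

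Under Assumptions 1–2, with both policies charged for time and CAV energy at the cheapest equilibrium, we have determined the worst-case loss of threshold rules. It is $1$ when the HDV is initially no faster than CAV 1. Otherwise it is exactly $\rho$, for every finite positive number of thresholds and even for arbitrarily small closing speeds.

Learning a single threshold is therefore justified in this model outside the range $L<d<L+(v_H(0)-v_1(0))T$. Inside that range, no fixed number of thresholds can always replace a comparison of the costs. The sharp factor for speed-dependent safe distances, for $\alpha_v>0$, and for the sigmoid risk of Li et al. remains open.

## Appendix A. Proofs of Lemmas 1–4

***Proof of Lemma 1:*** The distance $x_1-x_H$ exceeds $L$ at both endpoints, so contact occurs at some $\tau\in(0,1)$. There,
$$x_H(\tau)=e+Bz(\tau)\ge e,\qquad v_H(\tau)=Bz'(\tau)\ge0.$$
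Problem (2) is convex and strictly feasible. Its optimality conditions show that $u_H$ is continuous and
$$u_H''-\kappa u_H=s'(x_C-x_H)-\mu\le0,\qquad u_H(1)=0,$$
where $\mu$ is a nonnegative measure on the contact set.

Thus $u_H$ is concave wherever it is negative. If $u_H(t_0)\ge0$, then $u_H\ge0$ on $[t_0,1]$. Otherwise, it would be negative and concave on an interval at whose ends it vanishes, which is impossible.

If $u_H<0$ throughout $(0,\tau)$, then $0<e\le x_H(\tau)<w\tau$, contradicting $e\ge w$. Hence $u_H\ge0$ on $[\tau,1]$, and $x_H(1)\ge e$. It follows that $x_C(1)\ge d$ and $B\ge L$.

Now reverse the control of CAV 1, so that its trajectory is $d-Bz$. The cost is unchanged, and at time $1$ CAV $C$ leads CAV 1 by at least $B\ge L$. This maneuver costs at least $V(d)$. ∎

***Proof of Lemma 2:*** By continuity, $\rho\ge\Phi(0)=\frac43\,2^{1/4}>1.585$. For $\nu>0$, take $t=6/5$ in (6) and use $\sqrt{\nu^2+3}\le\nu+\sqrt3$ in the cross term:
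$$\Phi(\nu)\le\frac65+\frac{\big(\frac2{15}\nu+\frac23\sqrt{\nu^2+3}\big)^2}{2(6/5)^3}\le1.5859+0.09\nu+0.19\nu^2\le1.588(1+\nu^2).$$

Let $e<w$. By (3), every equilibrium has $B\ge\nu_+$ and costs at least $1+\nu_+^2$. For $t\ge1$ we have $e-wt\le0$, so (5) gives
$$V(d)\le f(t):=t+\frac{(2L-\nu t)_+^2}{2t^3}.$$

Suppose $\nu>0$. For $t\le1$, (4) gives
$$(2L-\nu t)(6L-\nu t)\ge\sqrt{1+L^2}\,\big(4L+\sqrt{1+L^2}\big)>2,$$
so $f'(t)<0$. The minimum of $f$ is therefore attained at some $t\ge1$, and $V(d)\le\Phi(\nu)\le\rho(1+\nu^2)$.

Suppose $\nu\le0$, that is, $L\le1/\sqrt3$. If $L\le0.4$, then $f(1)=(3+L^2)/2\le1.58<\rho$. Otherwise, take $t=2^{1/4}$. The quantity
$$2L-\nu t=t\sqrt{1+L^2}-2(t-1)L$$
is convex in $L$. It is below $1.13$ at $L=0.4$ and equals $2/\sqrt3$ at $L=1/\sqrt3$. Hence it is at most $2/\sqrt3$, and $f(t)\le\Phi(0)\le\rho$. ∎

***Proof of Lemma 3:*** The constraint $g_e\ge\ell_e$ is inactive near both endpoints. The necessary and sufficient conditions for $g_e$ are
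$$g_e''''=m:=f+\mu,\qquad g_e''(1)=0,\tag{A.1}$$
where $f(t)\in-\partial s(g_e(t))$ and $\mu\ge0$ is supported on $\{g_e=\ell_e\}$.

Integration by parts shows that $g_e$ minimizes $I(\cdot)+\Lambda(e)(\cdot)(1)$ over $\Omega_e$. Adding the variational inequalities for $g_e$ and $g$ gives
$$\|g''-g_e''\|_{L^2}^2\le(\Lambda(e)-P+3A)\,(g(1)-L).$$
If the first factor vanishes, then $g=g_e$. If $g=g_e$, the natural boundary condition for (7) gives $\Lambda(e)=P-3A$. In all other cases the product is positive. ∎

***Proof of Lemma 4:*** Constants in $O(\cdot)$ depend only on $\nu$. The terms $o(\cdot)$ refer to $\varepsilon\to0$ with the other parameters fixed, and are uniform in $e$.

*Step 1) Green's function and constants.* We use the classical Green's function of a beam clamped at $0$ and pinned at $1$:
$$G(t,a)=G(a,t)=\frac{a^2}2\psi(t)-\frac{a^3}6(1-z(t)),\qquad a\le t.$$
A solution of (A.1) with $g(0)=0$, $g'(0)=\nu$ and $g(1)=L$ satisfies
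$$g(t)=\nu t+(L-\nu)z(t)+\int G(t,a)\,dm(a),\qquad g'''(1)=3(\nu-L)+\int z\,dm.\tag{A.2}$$
The function $G$ is $C^2$. It satisfies $\partial_tG=O(a^2)$ and $\partial_t^jG=O(1-a)$ for $j\le2$. Also $G=O(t^2(1-a))$ for $t\le a$.

The maximum of $\psi$ is at $t_*=1-1/\sqrt3$, where $\psi''=-\sqrt3$. Define
$$b=\frac{3\nu}{4L},\qquad \varphi(t)=(1-t)^3+b\psi(t),\qquad \chi(a)=-\partial_tG(1,a)=\frac{a^2(1-a)}4.$$
Write $\varphi_*,\chi_*,G_*$ for $\varphi(t_*),\chi(t_*),G(t_*,t_*)$, and put
$$c_1=\frac{b}{2\varphi_*},\qquad c_2=\chi_*-c_1G_*.$$
Both constants are positive. Indeed, $c_1<1/(2\psi(t_*))$, and
$$\frac{G(t,t)}{2\psi(t)}=\chi(t)\,\frac{4-t}{3(2-t)}<\chi(t)\qquad(0<t<1).$$
Set $\gamma=6c_1/c_2$.

*Step 2) A reference trajectory.* Put $\eta=\varepsilon^{7/4}$. Let $\bar g$ be given by (A.2) for the density
$$\bar m=1+F\,\mathbf 1_{[0,\varepsilon]\cup[1-\eta,1]}.$$
Then
$$\bar g(\varepsilon)=F\varepsilon^4\big(\tfrac18+o(1)\big)+O(\varepsilon),\qquad \bar g(1-\eta)=L+O(\eta)+F\cdot O(\varepsilon^3\eta+\eta^3).$$
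Both expressions are affine in $F$. We can therefore choose $F=(8L+o(1))\varepsilon^{-4}$ so that they have a common value $Y$. Put
$$K=F\varepsilon^3/6=(4L/3+o(1))/\varepsilon.$$

Let $p$ consist of all terms in (A.2) except that of $F\mathbf 1_{[0,\varepsilon]}$. Then $\|p\|_{C^2}=O(1+F\eta^2)=O(\varepsilon^{-1/2})$ and $p'(0)=\nu$. Direct integration gives
$$\begin{aligned}
\bar g(t)&=K\psi(t)-\tfrac14K\varepsilon(1-z(t))+p(t) &&(t\ge\varepsilon),\\
\bar g'(t)&=\nu+K\big(1-(1-t/\varepsilon)^3\big)+O(Kt) &&(t\le\varepsilon).
\end{aligned}\tag{A.3}$$
Thus $\bar g/K-\psi\to0$ in $C^2[\varepsilon,1]$, and $\bar g(t)\ge\nu t+Kt^2/(3\varepsilon)$ on $[0,\varepsilon]$. The function $\bar g$ increases to a maximum $M$ at $t_*+o(1)$ and then decreases. Hence $Y>L$, and $\bar g>Y$ exactly on $(\varepsilon,1-\eta)$.

*Step 3) The risk function.* Let $Q\ge169$ be a constant, to be fixed in Step 6. For $1\le i\le n$, put
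$$y_i=w\varepsilon Q^{-i},\qquad \lambda_i=\gamma\big(\sqrt3Ky_i/8\big)^{1/2}.$$
Define $s(y)=0$ for $y\ge2M$, and extend it continuously by
$$-s'(y)=1+F\,\mathbf 1_{\{y<Y\}}-\sum_{i=1}^n\lambda_i\mathbf 1_{\{y>M+y_i\}}\qquad(y<2M).$$
Since $\sum_i\lambda_i=O(\sqrt w)<1$, this function has the required properties. Moreover, $\bar g$ satisfies (A.1) with $\mu=0$. Set $P=\bar g'''(1)$.

*Step 4) The range of $e$.* Suppose $h(0)=h(1)=0$ and $\|h'\|_\infty\le w/2$. On $[0,\varepsilon]$,
$$\bar g+h-c\psi\ge-\tfrac32wt+Kt^2/(3\varepsilon).\tag{A.4}$$
On $[\varepsilon,1]$ the left side is positive. Indeed, $\bar g\ge L$ there and $\bar g\to\infty$ on compact subsets of $(0,1)$, whereas $|h|+c\psi=O(\min\{t,1-t\})$. Thus $\bar g+h$ can touch $\ell_e$ only at times $O(w\varepsilon^2)$.

Let $e_+$ be the least $e$ with $\bar g\ge\ell_e$. It is positive because $\ell_0'(0)=c>\nu$. By (A.4) with $h=0$, it is $O(w^2\varepsilon^2)$, hence less than $w$. We have $g_{e_+}=\bar g$.

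The minimum value $I(g_e)$ is finite and convex in $e>0$, hence continuous. Since the feasible sets are nested and $I$ is strongly convex on them, $g_e$ is continuous in $H^2$.

Put $h=g_e-\bar g$. Evaluating $h(t)/t\ge(\ell_e(t)-\bar g(t))/t$ at $t=\sqrt e$ gives $\liminf_{e\downarrow0}\|h'\|_\infty\ge w$. Hence there is $e_-\in(0,e_+)$ such that
$$\|h'\|_\infty\le w/2\quad\text{for }e\in[e_-,e_+],\qquad\text{with equality at }e_-.$$
From now on, $e$ lies in this interval.

*Step 5) The response to contact.* By (A.3), $g_e$ crosses $Y$ exactly twice, at $t_a=\varepsilon-\xi$ and $t_b=1-\eta-\zeta$. Near these times $|\bar g'|$ is of order $K$, so
$$\xi=O(w\varepsilon^2),\qquad \zeta=O(w\varepsilon\eta).$$
Also $g_e<2M$, and the set $\{g_e\ge M\}$ lies within $o(1)$ of $t_*$. Using oriented intervals,
$$m-\bar m=\mu-F\mathbf 1_{[t_a,\varepsilon]}+F\mathbf 1_{[t_b,1-\eta]}-r,$$
where $r\ge0$ is the contribution of the kinks $\lambda_i$. Define
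$$k=\int\frac{a^2}2\,d\mu\ge0,\qquad R=\int r\,da,\qquad \sigma=K\xi,\qquad Z=F\eta\zeta,\qquad S=|\sigma|+R.$$
By Step 4, $\int a^3d\mu=O(w\varepsilon^2k)$. Note also that $S=o(1)$.

*The first crossing.* Put
$$\Theta(t)=F\Big[\frac{t^3}6\psi(t)-\frac{t^4}{24}(1-z(t))\Big]+p(t)=F\Big[\frac{t^4}8-\frac{t^5}4+O(t^6)\Big]+p(t).$$
Then $\Theta(\varepsilon)=Y$. Between $t_a$ and $\varepsilon$ we have $t/\varepsilon=1+o(\varepsilon)$ and $p'=\nu+o(1)=K\varepsilon(b+o(1))$. Therefore
$$\Theta'(t)=K\big[3+(b-\tfrac{15}2)\varepsilon+o(\varepsilon)\big].$$
By (A.2), the equation $g_e(t_a)=Y$ reads
$$k\varepsilon\big[1-\tfrac32\varepsilon+o(\varepsilon)\big]+O\big(\varepsilon^2(R+|Z|)\big)=\Theta(\varepsilon)-\Theta(t_a).$$
It follows that
$$k=\frac{3\sigma}{\varepsilon}+(b-3+o(1))\sigma+O\big(\varepsilon(R+|Z|)\big).\tag{A.5}$$

For $t\ge2\varepsilon$, the first two terms of $m-\bar m$ contribute to $h$ a linear combination of $\psi$ and $1-z$. Its coefficients are, respectively,
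$$\begin{aligned}
k-\tfrac16F(\varepsilon^3-t_a^3)&=(b-3)\sigma+o(S+|Z|),\\
\tfrac1{24}F(\varepsilon^4-t_a^4)-\tfrac16\textstyle\int a^3d\mu&=\sigma+o(S+|Z|).
\end{aligned}\tag{A.6}$$
Since $1-z-3\psi=(1-t)^3$, we obtain
$$h=\sigma\varphi-R\,G(\cdot,t_*)+o(S)+O(|Z|)\qquad\text{in }C^2[2\varepsilon,1].\tag{A.7}$$

*The second crossing.* The equation $g_e(t_b)=Y$ gives
$$h(t_b)=\bar g(1-\eta)-\bar g(t_b)=-(1+o(1))K\zeta/2.$$
On the other hand, (A.7) and $h(1)=0$ give
$$h(t_b)=\eta\big[b\sigma/2-\chi_*R+o(S)+O(|Z|)\big].$$
Because $F\eta^2/K=6\varepsilon^{1/2}$, these equations imply $Z=o(S)$. Because $F\eta/K=6\varepsilon^{-5/4}$, they then imply
$$F\zeta=-12\,\varepsilon^{-5/4}\big[b\sigma/2-\chi_*R+o(S)\big].$$
We have $z(a)=3(a^2/2-a^3/6)$. Thus (A.2) and (A.6) give $\Lambda(e)-P=(1+o(1))F\zeta+O(S)$, and so
$$\Lambda(e)-P=-12\,\varepsilon^{-5/4}\big[b\sigma/2-\chi_*R+o(S)\big].\tag{A.8}$$

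*The peak.* Let $\Delta=\max g_e-M$. It lies between the values of $h$ at the maximizers of $\bar g$ and $g_e$, both of which are $t_*+o(1)$. By (A.7),
$$\Delta=\sigma\varphi_*-RG_*+o(S).\tag{A.9}$$
Within $o(1)$ of $t_*$, (A.3) and (A.7) give $g_e''=-(\sqrt3+o(1))K$. The set $\{g_e\ge M+y_i\}$ therefore has length
$$(1+o(1))\Big(\frac{8(\Delta-y_i)_+}{\sqrt3K}\Big)^{1/2},$$
and the level set $\{g_e=M+y_i\}$ has at most two points. Consequently,
$$R=(1+o(1))\,\gamma\sum_{i=1}^n\sqrt{y_i(\Delta-y_i)_+}\ \le\ 2\gamma\Delta_+.\tag{A.10}$$
Equations (A.9) and (A.10) show that $S=O(|\Delta|)$. Eliminating $\sigma$ from (A.8) yields
$$\Lambda(e)-P=12\,\varepsilon^{-5/4}\big[c_2R-c_1\Delta+o(|\Delta|)\big].\tag{A.11}$$

*Step 6) Alternation.* The bounds on $\partial_tG$ and (A.5) give
$$\|h'\|_\infty=O\big(k+F\varepsilon^2|\xi|+R+|Z|\big)=O(|\Delta|/\varepsilon).$$
Hence $|\Delta(e_-)|\ge c_0w\varepsilon$, where $c_0>0$ depends only on $\nu$.

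If $\Delta$ were negative, (A.10) would give $R=0$, (A.9) would give $\sigma<0$, and (A.5) would give $k<0$. This is impossible, so $\Delta(e_-)\ge c_0w\varepsilon$.

Fix $Q\ge169$ with $Q>2/c_0$. The function $\Delta$ is continuous, with $\Delta(e_-)>2y_1$ and $\Delta(e_+)=0$. There are therefore points $e_1<\dots<e_{2n}$ in $(e_-,e_+)$ at which it takes the successive values
$$2y_1,\ y_1,\ 2y_2,\ y_2,\ \dots,\ 2y_n,\ y_n.$$

When $\Delta=2y_i$, the $i$th term of (A.10) gives $R\ge(1+o(1))\gamma\Delta/2$, so
$$c_2R\ge(3+o(1))\,c_1\Delta.$$
When $\Delta=y_i$, only the terms with index greater than $i$ remain. Then $R\le(1+o(1))\gamma\Delta/(\sqrt Q-1)$, so
$$c_2R\le(\tfrac12+o(1))\,c_1\Delta.$$

By (A.11), $\Lambda(e_j)-P$ is positive for odd $j$ and negative for even $j$. Its magnitude is at least
$$5c_1\varepsilon^{-5/4}y_n=5c_1Q^{-n}\varepsilon^{-1/8},$$
which tends to infinity. ∎
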